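# Non-Connectedness of Efficient Solutions: A Short Proof from Six Integers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neighborhood search among efficient solutions can reach the whole efficient set only if that set is connected. Gorski, Klamroth and Ruzika showed that connectedness fails for most classical multiple objective combinatorial problems, among them knapsack, assignment and unconstrained binary problems. Their proofs rest on determining the efficient sets of several numerical instances. This note derives their non-connectedness results, for the same concepts of adjacency, from one observation: the set $\{1,3,4,-2,-9,-11\}$ has no nonempty subset with sum zero, although each member is a sum of two or three others. No efficient set is enumerated, and weakly efficient solutions are covered at the same time. For unconstrained biobjective binary problems with single bit flips, six variables are shown to be the fewest that allow a non-connected efficient set.

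**Keywords:** Multiple objective combinatorial optimization; connectedness; adjacency; knapsack problem; zero-sum-free set

## 1 Introduction and problem formulation

A basic question in multiple objective combinatorial optimization (MOCO) is whether any two efficient solutions are linked by small changes that never leave the efficient set. Two objectives suffice for a negative answer, so we consider problems

$$\max\Big\{c(Z)=\sum_{e\in Z}c(e)\;:\;Z\in\mathcal Z\Big\},$$

where $E$ is a finite set, $\mathcal Z$ is a family of feasible subsets of $E$, and $c:E\to\mathbb Z^2$.

A solution $Z'$ *dominates* $Z$ if $c(Z')-c(Z)$ is nonnegative and nonzero. It does so *strictly* if both components are positive. The *efficient set* $X_E$ consists of the solutions that are not dominated, and the *weakly efficient set* $X_{wE}$ of those that are not strictly dominated.

Replacing $c$ by $-c$ gives an equivalent minimization problem. If all feasible solutions have the same cardinality, adding a constant to every coefficient preserves dominance, so the profits or costs can be made positive. We use both normalizations freely.

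**Definition 1.1** *Given an adjacency relation on $\mathcal Z$, a set of solutions is connected if it induces a connected graph.*

Two kinds of adjacency are in use. *Combinatorial adjacency* means that one elementary move transforms one solution into the other. *MILP-based adjacency* means that the incidence vectors $\chi^Z$ and $\chi^{Z'}$ are the ends of an edge of

$$P=\operatorname{conv}\{\chi^Z:Z\in\mathcal Z\}.$$

Equivalently, the two solutions have bases one pivot apart in a linear program with feasible set $P$.

The main result of Gorski et al. (2006, 2011) is a series of non-connectedness statements, which the following theorem collects.

**Theorem 1.1** *Each problem class below has a biobjective instance in which neither $X_E$ nor $X_{wE}$ is connected. This holds both for MILP-based adjacency and for the listed move. Except in the unconstrained problem, all objective coefficients can be taken positive.*

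| Problem | Elementary move |
|---|---|
| shortest path, integer minimum cost flow | change along one cycle |
| spanning tree, matroid basis | exchange one element |
| knapsack with equal weights and fixed cardinality | exchange one item |
| knapsack with bounded cardinality, general knapsack, cardinality constrained integer programming | add, delete or exchange one item |
| multiple choice knapsack with equal weights | change the item in one basket |
| unconstrained binary problem | flip one variable |
| linear assignment, integer transportation and transshipment | change along one cycle |
| symmetric traveling salesman problem | exchange two edges |

*Moreover, for every $m\ge1$ there is a shortest path instance with $28m$ arcs in which $X_E=X_{wE}$ has at least $2^m$ components, each with at least $2^m$ solutions.*

### Literature review

Ehrgott and Klamroth (1997) disproved connectedness for shortest paths and spanning trees. Their graph is a chain of three blocks, and one of its twelve efficient paths is isolated. Przybylski et al. (2006) applied that example to integer flows.

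Gorski et al. (2006) modified the example to treat weakly efficient paths, and transferred it to multiple choice knapsack and assignment problems. Two further instances were needed. For fixed cardinality they list the 59 efficient solutions among 455 feasible ones. For the unconstrained problem they give an instance with 13 variables and 155 efficient solutions, whose verification is omitted.

These figures, and the statement numbers cited below, refer to the 2006 report. As I recall, the later versions (Gorski, 2010; Gorski et al., 2011) treat smaller instances in the same manner, including a knapsack with nine items. I have not rechecked those sizes. Bachtler et al. (2026) still refer to these sources for the negative results, and I know of no earlier proof of the whole series that avoids enumeration.

The six integers used here are related to a theorem of Lev et al. (2021): if every element of a finite nonempty subset of an abelian group is a sum of two other elements, then some nonempty subset has sum zero. That theorem is not needed below, but it explains why sums of three terms appear.

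Several auxiliary devices are borrowed. Chains of blocks come from Ehrgott and Klamroth (1997). Reading blocks as baskets or as parts of an assignment problem, and multiplying components through scaled copies, come from Gorski et al. (2006). The midpoint test in Lemma 2.3 is standard; see Geist and Rodin (1992).

### Contribution of this work

The simplification lies in the objective function. It is chosen so that one set of integers dominates another exactly when it has the same sum and more elements. Six identities between small integers then replace all lists of efficient solutions.

Section 2 gives this argument. Section 3 applies it to the individual problems and so proves Theorem 1.1. Section 4 contains two supplements that are not needed for the theorem, and Section 5 concludes.

## 2 Reducing connectedness to subset sums

### 2.1 Longest subsets and efficient solutions

Write $\sigma(S)$ for the sum of a finite set $S$ of integers.

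**Definition 2.1** *A subset $S$ of a finite set $A\subset\mathbb Z$ is longest if no subset of $A$ has the same sum and more elements.*

**Lemma 2.1** *In $A^*=\{1,3,4,-2,-9,-11\}$, the subsets $\emptyset$ and $\{1,3,4\}$ are longest, and no singleton is longest.*

**Proof:** The positive elements add up to 8, and no other subset has this sum. Every subset containing $-9$ or $-11$ has negative sum. Since 2 is not a subset sum of $\{1,3,4\}$, only $\emptyset$ has sum zero. Finally,

$$
\begin{aligned}
1&=3-2, & 3&=1+4-2, & 4&=1+3,\\
-2&=3+4-9,\qquad & -9&=4-2-11,\qquad & -11&=-2-9. \qquad\square
\end{aligned}
$$

Now let $(E,\mathcal Z)$ and a finite set $A\subset\mathbb Z$ be given. We *mark* $|A|$ elements of $E$ and identify them with the members of $A$. We also choose a possibly empty set $F\subseteq E\setminus A$ of *forbidden* elements. A feasible solution $Z$ is *admissible* if it avoids $F$, and its *trace* is $Z\cap A$.

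Put $K=|A|+1$, take an integer $M>\sum_{a\in A}(1+K|a|)$, and define

$$
c(e)=\begin{cases}(1+Ka,\;1-Ka)&\text{if } e=a\in A,\\ (-M,-M)&\text{if } e\in F,\\ (0,0)&\text{otherwise.}\end{cases}\tag{1}
$$

We need two conditions.

- **(C1)** Every subset of $A$ is the trace of an admissible solution.
- **(C2)** The traces of adjacent admissible solutions differ in cardinality by at most one.

**Lemma 2.2** *Under (C1), both $X_E$ and $X_{wE}$ consist exactly of the admissible solutions whose trace is longest.*

**Proof:** A solution that meets $F$ is negative in both objectives. It is therefore strictly dominated by an admissible solution with empty trace, which has value $(0,0)$. Discarding all solutions that meet $F$ thus changes neither $X_E$ nor $X_{wE}$.

For admissible $Z,Z'$ with traces $S,S'$, put $d=|S'|-|S|$ and $\delta=\sigma(S')-\sigma(S)$. Then

$$c(Z')-c(Z)=(d+K\delta,\;d-K\delta).\tag{2}$$

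Since $|d|<K$, the two components have opposite signs whenever $\delta\neq0$. Hence $Z'$ dominates $Z$ if and only if $\delta=0$ and $d>0$, and then it does so strictly. By (C1), such a $Z'$ exists if and only if $S$ is not longest. $\square$

**Proposition 2.1** *If $A=A^*$ and (C1) and (C2) hold, then $X_E=X_{wE}$ is not connected.*

**Proof:** By Lemmas 2.1 and 2.2, the cardinality of the trace takes the values 0 and 3 on $X_E$, but not the value 1. By (C2), it cannot skip a value along a path in $X_E$. $\square$

### 2.2 Checking adjacency

**Lemma 2.3** *Let $Z,Z',W,W'$ be feasible, with $\chi^Z+\chi^{Z'}=\chi^W+\chi^{W'}$ and $W\notin\{Z,Z'\}$. Then $Z$ and $Z'$ are not adjacent in the MILP-based sense.*

**Proof:** An edge of $P$ joining $\chi^Z$ and $\chi^{Z'}$ would contain the midpoint of $\chi^W$ and $\chi^{W'}$. Being a face, it would contain $\chi^W$. But a segment between two binary vectors contains no third one. $\square$

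**Definition 2.2** *An instance has block form if $E\setminus F$ is partitioned into blocks $E_a\ni a$, $a\in A$, and the admissible solutions are obtained by choosing independently in each block one subset from a given family. The family for $E_a$ must have a member containing $a$ and a member avoiding $a$.*

**Lemma 2.4** *An instance in block form satisfies (C1). Admissible solutions that are adjacent in the MILP-based sense differ in only one block, so (C2) holds for this adjacency.*

**Proof:** Condition (C1) is immediate. If $Z$ and $Z'$ differ in at least two blocks, interchange their choices in one of these blocks. The resulting solutions $W,W'$ satisfy the hypotheses of Lemma 2.3. Finally, each block contains just one marked element, which gives (C2). $\square$

For an instance in block form, (C2) also holds for an elementary move, provided that a move between admissible solutions changes only one block.

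## 3 Non-connectedness results for specific problems

Unless stated otherwise, $A=A^*$, nothing is forbidden, and the objective is (1). "Non-connected" refers to both $X_E$ and $X_{wE}$, and to both adjacencies in Theorem 1.1. In each construction we check (C1) and (C2), so that Proposition 2.1 applies. Except in Section 3.6, the instances are built with feasible solutions of equal cardinality, so their coefficients can be made positive.

### 3.1 Shortest path problems

For $A=\{a_1,\dots,a_n\}$, let $D(A)$ be the following chain of $n$ diamonds. Diamond $i$ consists of the two routes

$$s_{i-1}\to u_i\to s_i\qquad\text{and}\qquad s_{i-1}\to v_i\to s_i,$$

and its arc $(s_{i-1},u_i)$ is marked by $a_i$. The source is $s_0$ and the sink is $s_n$.

**Proposition 3.1** *The shortest path instance $D(A^*)$ is non-connected.*

**Proof:** A path chooses one route in each diamond, so the instance has block form. The symmetric difference of two paths is the union of the diamonds in which they differ. It is a single cycle only if there is exactly one such diamond. $\square$

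**Proposition 3.2** *For every $m\ge1$ there is a set $A$ of $7m$ integers such that, for $D(A)$, the set $X_E=X_{wE}$ has at least $2^m$ components, each with at least $2^m$ paths.*

**Proof:** Let $B_j=A^*$ for $0\le j<m$ and $B_j=\{1\}$ for $m\le j<2m$. Let $A$ be the union of the disjoint sets $31^jB_j$. Write a subset of $A$ as $S=\bigcup_j31^jS_j$ with $S_j\subseteq B_j$.

Each $\sigma(S_j)$ is one of the 31 consecutive integers $-22,\dots,8$. Successive reduction modulo 31 therefore recovers all $\sigma(S_j)$ from $\sigma(S)$. Hence $S$ is longest if and only if each $S_j$ is longest in $B_j$. By Lemma 2.2, these sets are the traces of the efficient paths.

Adjacent paths differ in one diamond. By Lemma 2.1, the set $\{j<m:S_j=\emptyset\}$ is thus constant on each component, and it takes all $2^m$ possible values.

Both subsets of $\{1\}$ are longest, so the $m$ diamonds belonging to $j\ge m$ can be switched freely within $X_E$. Each switch is an elementary move. It also follows an edge of $P$: setting all variables outside the two paths to zero defines a face with just these two vertices. Every component therefore has at least $2^m$ paths. $\square$

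As in Gorski et al. (2006, Proposition 3.3), the growth is exponential in the number of arcs, and each coefficient has $O(m)$ digits.

### 3.2 Spanning tree and matroid problems

**Proposition 3.3** *The spanning tree instance on the undirected graph underlying $D(A^*)$ is non-connected.*

**Proof:** A spanning tree omits exactly one edge of each diamond, and these edges can be chosen independently. This is block form, and exchanging one edge changes only one diamond. $\square$

The spanning trees are the bases of a graphic matroid, so this also proves the statement on matroids.

### 3.3 Minimum cost flow problems

Give all arcs of $D(A^*)$ capacity one, and send one unit from $s_0$ to $s_6$. The integer flows are exactly the paths, so Proposition 3.1 applies.

### 3.4 Binary knapsack problems

In $KP(n,k)$, exactly $k$ out of $n$ items are selected.

**Proposition 3.4** *The instance of $KP(12,6)$ with six marked and six unmarked items is non-connected.*

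**Proof:** Every subset of $A^*$ can be filled up with unmarked items, which gives (C1). An exchange alters the number of marked items by at most one, which gives (C2) for the move.

If $|Z\setminus Z'|\ge2$, pick $e\in Z\setminus Z'$ and $e'\in Z'\setminus Z$. Lemma 2.3 applies with $W=Z-e+e'$ and $W'=Z'-e'+e$. Hence every edge of $P$ is a single exchange, and (C2) holds for MILP-based adjacency too. $\square$

**Remark 3.1** Three unmarked items and $k=3$ already suffice. Formula (2) still describes dominance, and the sets exhibited in Lemma 2.1 and its identities have at most three elements, so they still occur as traces. Adding 77 to all coefficients gives the instance of $KP(9,3)$ with profits

$$\begin{pmatrix}85&99&106&64&15&1&77&77&77\\71&57&50&92&141&155&77&77&77\end{pmatrix}.$$

The last three items form an efficient knapsack whose neighbors are all strictly dominated.

In the multiple choice problem with equal weights, exactly one item is selected from each basket.

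**Proposition 3.5** *The multiple choice instance with six baskets, each holding one marked and one unmarked item, is non-connected.*

**Proof:** The baskets are blocks, and a move changes one basket. $\square$

### 3.5 General knapsack and cardinality constrained integer problems

Make the profits in Proposition 3.4 positive, and then relax the constraint to $|Z|\le6$. A set of fewer than six items is strictly dominated by any six-item superset, so $X_E$ and $X_{wE}$ are unchanged.

Between six-item sets the only move is an exchange, and the midpoint argument of Proposition 3.4 remains valid. The relaxed instance is therefore non-connected. It is a knapsack problem with unit weights, and also an integer program with bounded cardinality.

### 3.6 Unconstrained binary optimization problems

**Proposition 3.6** *The problem $\max\{Cx:x\in\{0,1\}^6\}$ is non-connected for*

$$C=\begin{pmatrix}8&22&29&-13&-62&-76\\-6&-20&-27&15&64&78\end{pmatrix}.$$

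**Proof:** This is (1) with $E=A^*$. Each variable is a block, and a flip changes one block. $\square$

### 3.7 Assignment, transportation and transshipment problems

**Proposition 3.7** *There is a non-connected instance of the linear assignment problem.*

**Proof:** Choose six node-disjoint 4-cycles in $K_{12,12}$. Mark one edge in each, and forbid all edges outside the cycles. An admissible assignment chooses one of the two perfect matchings of each cycle, so the instance has block form.

The symmetric difference of two admissible assignments consists of the 4-cycles in which they differ. A change along one cycle thus affects only one block. $\square$

This instance is also a transportation and a transshipment problem with unit supplies and demands.

### 3.8 The traveling salesman problem

**Proposition 3.8** *There is a non-connected instance of the symmetric traveling salesman problem.*

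**Proof:** In the undirected graph underlying $D(A^*)$, identify $s_6$ with $s_0$ and add the edges $u_iv_i$. Forbid all other edges of the complete graph on these 18 nodes.

An admissible tour uses $u_iv_i$, since otherwise it would contain the whole 4-cycle of diamond $i$. As it contains no triangle either, it uses one of the routes

$$s_{i-1}\,u_i\,v_i\,s_i\qquad\text{and}\qquad s_{i-1}\,v_i\,u_i\,s_i.$$

Only the first contains the marked edge. Conversely, every choice of routes gives a tour, so the instance has block form. Each changed block replaces two edges, so a two-edge exchange changes only one block. $\square$

This completes the proof of Theorem 1.1.

**Remark 3.2** Gorski et al. (2006, Propositions 3.10 and 3.12) also observe that row swaps and two-edge exchanges can fail to connect the optima of a single objective. Costs 0 and 1 suffice for this.

For assignments, give cost 0 exactly to the edges of a 6-cycle in $K_{3,3}$. The two optima differ in all three rows.

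For tours in $K_6$, give cost 0 exactly to the triangles $p_1p_2p_3$ and $q_1q_2q_3$ and to the edges $p_iq_i$. A tour of cost 0 crosses between the triangles exactly twice. If it avoids $p_iq_i$, then the zero-cost edges it omits are exactly $p_iq_i$, $p_jp_k$ and $q_jq_k$, where $\{i,j,k\}=\{1,2,3\}$. These three triples are disjoint, so passing between any two of the three optima replaces three edges.

## 4 Size and separation of counterexamples

Both results in this section concern unconstrained biobjective binary problems.

### 4.1 The minimum number of variables

**Proposition 4.1** *With at most five variables, $X_E$ is connected under single flips.*

**Proof:** A variable with coefficient vector $(0,0)$ can be flipped freely. Any other variable whose coefficients are both nonnegative or both nonpositive is constant on $X_E$. Such variables can be deleted. After complementing variables, we may therefore assume that $E=\{1,\dots,n\}$ and $c(i)=(p_i,-w_i)$ with $p_i,w_i>0$.

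Order the items by nonincreasing $p_i/w_i$. Each initial segment maximizes $p-\lambda w$ for some $\lambda>0$ and is thus efficient. Hence $\emptyset$ and $E$ lie in one component, which also contains every efficient singleton.

Let $\{i,j\}$ be efficient, labeled so that $w_i\le w_j$, and $p_i\ge p_j$ in case of equal weights. Suppose that $T$ dominates $\{i\}$. If $j\notin T$, then $T\cup\{j\}$ dominates $\{i,j\}$, a contradiction. If $j\in T$, then $w(T)\le w_i\le w_j$ forces $T=\{j\}$ and $w_i=w_j$. Then $p_j>p_i$, again a contradiction. So $\{i\}$ is efficient.

Thus every efficient set with at most two elements is connected to $\emptyset$. Taking complements and interchanging $p$ and $w$ shows that every efficient set missing at most two elements is connected to $E$. For $n\le5$ there are no other sets. $\square$

### 4.2 Larger neighborhoods

**Proposition 4.2** *For every $r\ge1$ there is an instance with $6r+2$ variables and $|X_E|\ge2$ in which one efficient solution has Hamming distance greater than $r$ from every other weakly efficient solution.*

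**Proof:** Definition 2.1 and Lemma 2.2 apply unchanged to multisets, with copies regarded as distinct elements. Let $E=A$ consist of $r$ copies of $-1$ and the integer intervals

$$U=\{r+1,\dots,4r+1\},\qquad V=\{-L-2r,\dots,-L\},\qquad\text{where } L=\sigma(U)+1.$$

A subset meeting $V$ has negative sum. A subset meeting $U$ but not $V$ has positive sum. Hence only $\emptyset$ has sum zero, and $\emptyset$ is longest. So is $U$, the unique subset of maximum sum. It remains to lengthen each $S$ with $1\le|S|\le r$ while preserving its sum.

If $S$ consists of copies of $-1$, replace one of them by $U\cup\{-L\}$. Otherwise, let $t$ be the largest element of $S\cap(U\cup V)$.

- If $t\notin\{4r+1,-L\}$, then $t+1\in A\setminus S$, and some copy of $-1$ is unused. Replace $t$ by these two elements.
- If $t\in\{4r+1,-L\}$, the $r$ pairs $\{r+i,\;t-r-i\}$, $1\le i\le r$, are disjoint subsets of $A\setminus\{t\}$ with sum $t$. Since $|S\setminus\{t\}|<r$, one pair avoids $S$. Replace $t$ by that pair. $\square$

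## 5 Conclusion

The non-connectedness results of Gorski, Klamroth and Ruzika have a common explanation. With the objective (1) built from $A^*$, an efficient solution can contain no marked element or several, but never exactly one. A single move cannot cross this gap.

The graph and assignment instances used here are slightly larger than the earlier ones, but the only arithmetic they need is Lemma 2.1. For unconstrained biobjective problems, the instance has the minimum number of variables, and no neighborhood of fixed Hamming radius restores connectedness in general. The minimum sizes for the other problem classes are not determined here.
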